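\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,dsfont}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\rtx}{\mathsf{rtx}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Verification Proof for Networked Control with Hybrid Automatic Repeat Request under Negligible Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit finite-horizon linear-quadratic control of a Gauss--Markov process across a packet-erasure channel with ideal feedback and a hybrid automatic repeat request protocol. Soleymani, Baras, and G\"und\"uz state that a threshold switching policy and a certainty-equivalent control policy are jointly optimal when the signaling effect of the encoder's decisions is negligible. We give a short self-contained proof under the same assumption, which we make precise. One correction to their threshold is needed: the costs-to-go after a failed transmission and after a failed retransmission must be kept distinct. The proof consists of one identity, which writes the excess loss of a policy profile as two nonnegative terms minus a signaling term. It uses no separation theorem, no transformation of policies, and no prior existence of an optimum. Two scalar examples show that neither the correction nor the assumption on signaling can be omitted.
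\end{abstract}

\section{Introduction}
When a feedback loop is closed over a wireless link, some of the sensor's packets never reach the actuator. Under a \emph{hybrid automatic repeat request (HARQ) protocol}, the receiver stores the copies that it could not decode, so a repeated packet is more likely to get through than a new one. The repeated packet, however, describes an older state. After each loss the sensor must therefore choose between \emph{freshness} and \emph{reliability}, and this choice has to be designed together with the controller.

Soleymani, Baras, and G\"und\"uz \cite{sbg} posed this joint design problem for a Gauss--Markov process and a quadratic loss. They assume that the \emph{signaling effect}, that is, the information about the state carried by the decisions to transmit or retransmit, is negligible. Their main result is that a threshold rule at the encoder and certainty-equivalent control at the decoder form a globally optimal pair. Here we prove this result, with one term of the threshold corrected, by writing the pair down and computing how the loss of any other pair differs from its loss.

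\subsection{Related Work}
Scheduling with HARQ was studied for the age of information in \cite{ceran} and for remote estimation in \cite{huang}, in both cases with decisions that do not depend on the realized signal. The closest work is \cite{sbg}, to which the model, the filters, and the form of the optimal policies are due. A journal account appears in \cite{sbgj}; all our comparisons refer to the text of \cite{sbg} and have not been checked against that of \cite{sbgj}. After four lemmas on estimation, the proof in \cite{sbg} selects a globally optimal profile, replaces its switching policy by an innovation-based one, imports a separation principle from the literature, and identifies the arguments of the encoder's value function by backward induction. We know of no proof along other lines. Such replacements of the encoder go back to \cite{borkar} and were developed in \cite{molin,rabi}.

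Our tools are classical. Completion of squares is found in \cite{astrom}, and a related splitting of the loss into control, estimation, and communication parts in \cite{kostina}. Summing a Bellman equation along an arbitrary policy is the usual verification argument, also known as the performance difference lemma \cite{kakade}. The use of the Kalman estimate as the packet over an erasure link comes from \cite{gupta}. We borrow the term \emph{signaling residual} from work on event-triggered control \cite{voi,consis}. A zero-conditional-mean property like the one we use to express negligible signaling is discussed in \cite{etcibasi}. These last three works concern whether to send or stay silent, and do not treat retransmissions.

\subsection{Contributions and Outline}
(I) We prove an exact identity for the loss of every admissible profile of finite loss. With signaling neglected, it yields at once the optimality of the packet content, the switching rule, and the controller. The simplification comes from measuring every profile against one fixed linear filter, rather than against its own conditional mean. The inputs then cancel from the estimation mismatch along every sample path, so no policy has to be transformed. (II) We show by example that the threshold as printed in \cite{sbg} can be strictly suboptimal, and that the optimality claim is false if signaling may be exploited.

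Section~\ref{sec:problem} gives the model, Section~\ref{sec:main} the theorems, Section~\ref{sec:examples} the examples, and Section~\ref{sec:conclusions} the conclusions. The Appendix contains the complete proof, which relies on none of the cited results.

\subsection{Notation}
We write $\mathbb{N}_{[p,q]}$ for the integers from $p$ to $q$, $\boldsymbol{x}_{p:q}$ for $(x_p,\dots,x_q)$, $\|x\|_X^2$ for $x^TXx$, and $\mathds{1}$ for an indicator. The state transition matrix is $\Phi_{k,j}=A_{k-1}\cdots A_j$, with $\Phi_{k,k}=I$. Empty sums are zero, and equalities between random variables hold almost surely.

\section{Problem Statement}\label{sec:problem}
At each time $k\in\mathbb{N}_{[0,N]}$, the encoder either transmits a new packet $c_k$ ($u_k=\tx$) or retransmits the packet that has just failed ($u_k=\rtx$). Let $\tau_k$ count the attempts already spent on that packet, with $\tau_k=0$ if there is none. Retransmission is allowed only when $1\le\tau_k\le\omega_{\max}$. The packet sent at time $k$ thus has age $\theta_k=\tau_k\mathds{1}_{u_k=\rtx}$. It is lost ($\gamma_k=0$) with probability $\lambda_k(\theta_k)$ and otherwise arrives one step later ($\gamma_k=1$):
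\begin{equation}\label{eq:channel}
\gamma_k=\mathds{1}_{\eta_k\ge\lambda_k(\theta_k)},\qquad
\tau_{k+1}=(1-\gamma_k)(\theta_k+1),\qquad
z_{k+1}=\begin{cases}c_{k-\theta_k},&\gamma_k=1,\\ \mathfrak{F},&\gamma_k=0.\end{cases}
\end{equation}
Here $\tau_0=0$, the symbol $\mathfrak{F}$ marks an erasure, $z_0=\mathfrak{F}$, and the $\eta_k$ are independent and uniform on $[0,1]$. The vectors of error rates $\lambda_k=(\lambda_k(0),\dots,\lambda_k(\omega_{\max}))$ form a Markov chain.

The process and the sensor obey
\begin{equation}\label{eq:process}
x_{k+1}=A_kx_k+B_ka_k+w_k,\qquad y_k=C_kx_k+v_k,
\end{equation}
where $x_k\in\mathbb{R}^n$ is the state and $a_k$ is the input. The vectors $x_0\sim\mathcal{N}(m_0,M_0)$, $w_k\sim\mathcal{N}(0,W_k)$, and $v_k\sim\mathcal{N}(0,V_k)$, with $W_k,V_k\succ0$, the sequence $(\eta_k)$, and the chain $(\lambda_k)$ are mutually independent.

The decoder and the encoder know, respectively,
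\[
\mathcal{I}^d_k=\{\boldsymbol{z}_{0:k},\boldsymbol{\lambda}_{0:k},\boldsymbol{a}_{0:k-1},\boldsymbol{u}_{0:k-1},\boldsymbol{\gamma}_{0:k-1}\},\qquad
\mathcal{I}^e_k=\mathcal{I}^d_k\cup\{\boldsymbol{y}_{0:k}\}.
\]
In an admissible profile $(\pi,\mu)$, the encoding policy $\pi$ takes $c_k$ to be any Borel function of $\mathcal{I}^e_k$ and draws an allowed $u_k$ from a stochastic kernel given $\mathcal{I}^e_k$. The decoding policy $\mu$ draws $a_k$ from a stochastic kernel given $\mathcal{I}^d_k$. We realize each draw by a fresh independent random seed. The loss to be minimized is
\begin{equation}\label{eq:loss}
\Upsilon(\pi,\mu)=\frac{1}{N+1}\E\bigg[\sum_{k=0}^{N+1}\|x_k\|_{Q_k}^2+\sum_{k=0}^{N}\|a_k\|_{R_k}^2\bigg],\qquad Q_k\succeq0,\quad R_k\succ0.
\end{equation}
The remaining assumption of \cite{sbg}, negligible signaling, is made precise in the next section.

\section{Main Results}\label{sec:main}
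We first define the control gains, the filters, the signaling residual, and the value function. Starting from $S_{N+1}=Q_{N+1}$, let
\begin{equation}\label{eq:riccati}
\begin{aligned}
\Lambda_k&=B_k^TS_{k+1}B_k+R_k,& L_k&=\Lambda_k^{-1}B_k^TS_{k+1}A_k,\\
\Gamma_k&=L_k^T\Lambda_kL_k,& S_k&=Q_k+A_k^TS_{k+1}A_k-\Gamma_k.
\end{aligned}
\end{equation}

Under every profile, whatever its packets contain, define the Kalman recursion
\begin{equation}\label{eq:kalman}
\begin{aligned}
\nu_k&=y_k-C_km_k,& K_k&=M_kC_k^T(C_kM_kC_k^T+V_k)^{-1},\\
\check{x}_k&=m_k+\xi_k,\quad \xi_k=K_k\nu_k,\qquad& P_k&=M_k-K_kC_kM_k,\\
m_{k+1}&=A_k\check{x}_k+B_ka_k,& M_{k+1}&=A_kP_kA_k^T+W_k,
\end{aligned}
\end{equation}
and, starting from $\hat{x}_0=m_0$, the linear filter
\begin{equation}\label{eq:filter}
\hat{x}_{k+1}=\begin{cases}
\Phi_{k+1,k-\theta_k}\check{x}_{k-\theta_k}+\sum_{j=k-\theta_k}^{k}\Phi_{k+1,j+1}B_ja_j,&\gamma_k=1,\\[1mm]
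A_k\hat{x}_k+B_ka_k,&\gamma_k=0.
\end{cases}
\end{equation}
The decoder can run \eqref{eq:filter} when $c_k=\check{x}_k$. For other packets it serves only in the analysis. Put
\[
\check{e}_k=x_k-\check{x}_k,\qquad
\tilde{e}_k=\check{x}_k-\hat{x}_k,\qquad
\varepsilon_k=\sum_{j=k-\tau_k+1}^{k}\Phi_{k+1,j}\xi_j,\qquad
\chi_k=(\tilde{e}_k,\varepsilon_k,\tau_k,\lambda_k).
\]

The mismatch $\tilde{e}_k$ is a linear combination of the innovations that occurred after the last delivered packet was formed (Lemma~\ref{lem:state}). The decoder can learn about these only through the switching decisions. The signaling effect is therefore measured by the \emph{signaling residual}
\begin{equation}\label{eq:sigma}
\sigma_k=\E[\tilde{e}_k\mid\mathcal{I}^d_k,\hat{x}_k],
\end{equation}
and we call a profile \emph{signaling-free} if $\sigma_k=0$ for all $k\in\mathbb{N}_{[0,N]}$. To neglect signaling is to set $\sigma_k=0$. This is how the assumption enters \cite[Lemma~2]{sbg}, where the switching decisions are dropped from the decoder's conditioning. We say that $(\pi^\star,\mu^\star)$ is \emph{globally optimal up to signaling} if, for every admissible $(\pi,\mu)$,
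\begin{equation}\label{eq:optimal}
\Upsilon(\pi^\star,\mu^\star)\le\Upsilon(\pi,\mu)+\frac{1}{N+1}\sum_{k=0}^N\E\|\sigma_k\|_{\Gamma_k}^2,
\end{equation}
where $\sigma_k$ is the residual of $(\pi,\mu)$. With signaling neglected, this is the global optimality asserted in \cite{sbg}.

Finally, fix a value $\chi=(e,\varepsilon,\tau,\lambda)$ and an allowed decision $u$. Set $(r,\theta)=(0,0)$ if $u=\tx$ and $(r,\theta)=(\varepsilon,\tau)$ if $u=\rtx$. Define the successors of $\chi$ after a delivery and after a loss by
\begin{equation}\label{eq:successor}
\begin{aligned}
T_k^{u,1}(\chi)&=\big(r+\xi_{k+1},\ 0,\ 0,\ \lambda_{k+1}\big),\\
T_k^{u,0}(\chi)&=\big(A_ke+\xi_{k+1},\ A_{k+1}(r+\xi_{k+1}),\ \theta+1,\ \lambda_{k+1}\big).
\end{aligned}
\end{equation}
Starting from $J_N=0$, let, for $k=N-1,\dots,0$,
\begin{equation}\label{eq:bellman}
\begin{aligned}
G_k^{u,\gamma}(\chi)&=\E J_{k+1}\big(T_k^{u,\gamma}(\chi)\big),\\
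H_k(\chi,u)&=\lambda(\theta)\big(\|A_ke\|_{\Gamma_{k+1}}^2+G_k^{u,0}(\chi)\big)
+\big(1-\lambda(\theta)\big)\big(\|r\|_{\Gamma_{k+1}}^2+G_k^{u,1}(\chi)\big)+\E\|\xi_{k+1}\|_{\Gamma_{k+1}}^2,\\
J_k(\chi)&=\min_{u\text{ allowed}}H_k(\chi,u).
\end{aligned}
\end{equation}
The expectations are over $\xi_{k+1}$, whose centered Gaussian law does not depend on the profile (Lemma~\ref{lem:kalman}), and over an independent transition of the chain from $\lambda_k=\lambda$. Thus \eqref{eq:bellman} involves only the data of the problem.

The next two theorems correspond to \cite[Theorems~1 and~2]{sbg}.

\begin{theorem}\label{thm:encoder}
Let $\pi^\star$ use the packets $c_k=\check{x}_k$ and the threshold rule
\begin{equation}\label{eq:rule}
u_k^\star=\begin{cases}\tx,&\text{if }\tau_k=0,\ \tau_k>\omega_{\max},\text{ or }\Omega_k\ge0,\\ \rtx,&\text{otherwise},\end{cases}
\end{equation}
where, with each $G_k^{u,\gamma}$ evaluated at $\chi_k$,
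\begin{align}
\Omega_k&=\big(\lambda_k(\tau_k)-\lambda_k(0)\big)\|A_k\tilde{e}_k\|_{\Gamma_{k+1}}^2+\big(1-\lambda_k(\tau_k)\big)\|\varepsilon_k\|_{\Gamma_{k+1}}^2+\Delta_k,\label{eq:omega}\\
\Delta_k&=\lambda_k(\tau_k)G_k^{\rtx,0}-\lambda_k(0)G_k^{\tx,0}+\big(1-\lambda_k(\tau_k)\big)G_k^{\rtx,1}-\big(1-\lambda_k(0)\big)G_k^{\tx,1},\label{eq:delta}
\end{align}
and $\Omega_k=0$ by convention if $k=N$ or retransmission is not allowed. Then $\pi^\star$, paired with $\mu^\star$ below, is globally optimal up to signaling. The packet satisfies $\check{x}_k=\E[x_k\mid\mathcal{I}^e_k]$. The decision depends only on $\chi_k$, hence only on $\tilde{e}_k$, $\boldsymbol{\nu}_{k-\tau_k+1:k}$, $\tau_k$, and $\lambda_k$. Online, the encoder runs \eqref{eq:kalman} and
\begin{equation}\label{eq:state}
\chi_0=(\xi_0,0,0,\lambda_0),\qquad \chi_{k+1}=T_k^{u_k,\gamma_k}(\chi_k).
\end{equation}
\end{theorem}

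\begin{theorem}\label{thm:decoder}
Let $\mu^\star$ run \eqref{eq:filter} and apply
\begin{equation}\label{eq:control}
a_k^\star=-L_k\hat{x}_k.
\end{equation}
Then $\mu^\star$, paired with $\pi^\star$, is globally optimal up to signaling. Whenever the packets are $c_k=\check{x}_k$, we have $\E[x_k\mid\mathcal{I}^d_k]=\hat{x}_k+\sigma_k$. Hence, with signaling neglected, $\hat{x}_k$ is the decoder's conditional mean and $\mu^\star$ is certainty equivalent.
\end{theorem}

Both optimality claims are read off from the following identity, which needs no assumption on signaling.

\begin{theorem}\label{thm:identity}
The loss $\Upsilon(\pi^\star,\mu^\star)$ is finite, and every admissible profile $(\pi,\mu)$ of finite loss satisfies
\begin{equation}\label{eq:identity}
\Upsilon(\pi,\mu)-\Upsilon(\pi^\star,\mu^\star)=\frac{1}{N+1}\sum_{k=0}^{N}\E\Big[|\Omega_k|\mathds{1}_{u_k\ne u_k^\star}+\|a_k+L_k(\hat{x}_k+\sigma_k)\|_{\Lambda_k}^2-\|\sigma_k\|_{\Gamma_k}^2\Big].
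\end{equation}
All variables on the right, including $\Omega_k$ and $u_k^\star$, are evaluated along the trajectory of $(\pi,\mu)$.
\end{theorem}
\begin{IEEEproof}
The three theorems are proved together in the Appendix.
\end{IEEEproof}

\begin{remark}\label{rem:correction}
The counter $\omega_k$ of \cite{sbg} equals $\tau_k$, and the Kalman recursion is written there in information form. The value function used there differs from $J_k$ by the constant $\sum_{t=k+1}^N\tr(\Gamma_tP_t)$, which cancels in \eqref{eq:delta}. The only change of substance in the policies is in $\Delta_k$. In \cite{sbg}, the terms $G_k^{\tx,0}$ and $G_k^{\rtx,0}$ are taken to be equal and are merged with the coefficient $\lambda_k(\tau_k)-\lambda_k(0)$. When they are equal, \eqref{eq:delta} is that formula. In general they differ, because the two failures leave the same mismatch but different packets in the buffer.
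\end{remark}

\begin{remark}\label{rem:free}
Under $\mu^\star$ the last two terms in \eqref{eq:identity} cancel, so \eqref{eq:rule} is an optimal switching rule against $\mu^\star$ with no assumption on signaling. Also, a profile whose switching depends only on past decisions, error rates, losses, and seeds is signaling-free, whatever its packets and its controller. Indeed, conditioning on $(\lambda_t)$, $(\eta_t)$, and the seeds fixes the time $g_k$ of Lemma~\ref{lem:state}. Then $(\mathcal{I}^d_k,\hat{x}_k)$ is a function of $\boldsymbol{\nu}_{0:g_k}$, while $\tilde{e}_k$ is linear in the later innovations, which are centered and independent of these.
\end{remark}

\section{Numerical Results}\label{sec:examples}
Two examples, solved in closed form, show that both qualifications in our statements are needed. The process is scalar, with $A_k=B_k=C_k=W_k=Q_k=R_k=1$, $V_k=M_0=2$, and $m_0=0$. Then $M_k=2$, $K_k=1/2$, the $\xi_k$ are independent standard normal variables, and $\Gamma_N=1/2$. The packets are $c_k=\check{x}_k$.

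\emph{The correction is needed.} Let $N=3$, $\omega_{\max}=2$, $\lambda_k(0)=\lambda_k(1)=q$, and $\lambda_k(2)=0$. At $\tau_k=1$ the merged term described in Remark~\ref{rem:correction} has coefficient zero, so the threshold of \cite{sbg} is unambiguous. Since $J_3=0$ and $J_2(e,0,0,\lambda)=\Gamma_3(qe^2+1)$, that threshold equals
\[
(1-q)(\Gamma_2+q\Gamma_3)\varepsilon_1^2\quad\text{at }k=1,\qquad (1-q)\Gamma_3\varepsilon_2^2\quad\text{at }k=2.
\]
Both are nonnegative, so the rule of \cite{sbg} transmits at $k=0,1,2$. Compare it with retransmitting whenever allowed, using $\mu^\star$ in both cases. By Remark~\ref{rem:free}, both profiles are signaling-free. For $q=1$ their mismatches agree up to time $2$, but the first has $\tilde{e}_3=\xi_0+\xi_1+\xi_2+\xi_3$ and the second has $\tilde{e}_3=\xi_1+\xi_2+\xi_3$. By \eqref{eq:step1} and \eqref{eq:step2}, the first loss is larger by $\Gamma_3/4=1/8$. Both losses are polynomials in $q$, so a gap remains for $q<1$ close to $1$, where ties have probability zero.

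\emph{The assumption on signaling is needed.} Let $N=2$, $\omega_{\max}=1$, $\lambda_k(0)=1/2$, and $\lambda_k(1)=0$, and apply $(\pi^\star,\mu^\star)$. If the first packet is lost, then
\[
\Omega_1=\tfrac12\xi_1^2-\tfrac14(\xi_0+\xi_1)^2,
\]
so the encoder retransmits exactly when $|\xi_1-\xi_0|<\sqrt2\,|\xi_0|$. In that event the decoder receives $\check{x}_0=\xi_0$, and $\tilde{e}_2=\xi_1+\xi_2$. Hence $\sigma_2$ is the mean of a standard normal variable conditioned on a bounded interval centered at $\xi_0\ne0$, and this mean is not zero. By \eqref{eq:identity}, changing the last input to $-L_2(\hat{x}_2+\sigma_2)$ lowers the loss by $\E[\sigma_2^2]/6>0$. Thus $\pi^\star$ can itself signal, and the last term of \eqref{eq:optimal} cannot be deleted.

\section{Conclusions}\label{sec:conclusions}
With signaling neglected and the value residual corrected, the joint optimality of threshold switching and certainty-equivalent control follows from a single identity for the loss. Besides the counter and the error rates, the switching rule needs only two vectors in $\mathbb{R}^n$, however large $\omega_{\max}$ is. The identity also isolates the one term through which another profile can do better. We do not determine the optimal profile when signaling is exploited.

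\section*{The Appendix}
Fix an arbitrary admissible profile. Let $\mathcal{F}_k$ be the $\sigma$-field generated by $\boldsymbol{\nu}_{0:k}$, $\boldsymbol{\lambda}_{0:k}$, $\boldsymbol{\eta}_{0:k-1}$, and all the seeds. The two lemmas record that the inputs cancel from $\check{e}_k$ and from $\chi_k$.

\begin{lemma}\label{lem:kalman}
The $\nu_k$ are independent centered Gaussian vectors that do not depend on the profile and are independent of $(\lambda_t)$, $(\eta_t)$, and the seeds. The error $\check{e}_k\sim\mathcal{N}(0,P_k)$ is independent of $\mathcal{F}_k$, while $\mathcal{I}^e_k$, $u_k$, and $a_k$ are $\mathcal{F}_k$-measurable.
\end{lemma}
\begin{IEEEproof}
With $f_k=x_k-m_k$, equations \eqref{eq:process} and \eqref{eq:kalman} give
\[
\nu_k=C_kf_k+v_k,\qquad \check{e}_k=f_k-K_k\nu_k,\qquad f_{k+1}=A_k\check{e}_k+w_k.
\]
These vectors are thus fixed linear functions of $x_0-m_0$, $(w_t)$, and $(v_t)$. They are centered, jointly Gaussian, and independent of $(\lambda_t)$, $(\eta_t)$, and the seeds. Suppose that $f_k$ has covariance $M_k$ and is uncorrelated with $\boldsymbol{\nu}_{0:k-1}$, as holds for $k=0$. Then $\nu_k$ and $\check{e}_k$ are uncorrelated with $\boldsymbol{\nu}_{0:k-1}$, and the choice of $K_k$ gives $\E[\check{e}_k\nu_k^T]=0$ and $\E[\check{e}_k\check{e}_k^T]=P_k$. So the supposition passes to $k+1$, and Gaussianity gives the independence claims. Measurability follows by induction from $y_k=C_km_k+\nu_k$ and \eqref{eq:channel}.
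\end{IEEEproof}

\begin{lemma}\label{lem:state}
The recursion \eqref{eq:state} holds. Moreover, $\tilde{e}_k=\sum_{j=g_k+1}^{k}\Phi_{k,j}\xi_j$, where $g_k$ is the formation time of the last packet received by time $k$, or $-1$ if there is none.
\end{lemma}
\begin{IEEEproof}
We have $\tilde{e}_0=\xi_0$ and $\check{x}_{j+1}=A_j\check{x}_j+B_ja_j+\xi_{j+1}$. The filter \eqref{eq:filter} runs this same recursion without the $\xi$ terms, from $\check{x}_{k-\theta_k}$ if $\gamma_k=1$ and from $\hat{x}_k$ if $\gamma_k=0$. Let $r=\sum_{j=k-\theta_k+1}^{k}\Phi_{k+1,j}\xi_j$, which is $0$ for $\tx$ and $\varepsilon_k$ for $\rtx$. Subtraction gives $\tilde{e}_{k+1}=r+\xi_{k+1}$ in the first case and $\tilde{e}_{k+1}=A_k\tilde{e}_k+\xi_{k+1}$ in the second. By \eqref{eq:channel}, $(\varepsilon_{k+1},\tau_{k+1})$ is $(0,0)$ in the first case and $(A_{k+1}(r+\xi_{k+1}),\theta_k+1)$ in the second. This is \eqref{eq:state}. The formula for $\tilde{e}_k$ follows by induction, since $g_{k+1}$ is $k-\theta_k$ or $g_k$, respectively.
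\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:encoder}--\ref{thm:identity}]
Suppose that the profile has finite loss. Since $R_k\succ0$, every $a_k$, and hence every $x_k$, is square integrable. So are $\tilde{e}_k$ and $\varepsilon_k$, whose norms are at most a constant times $\sum_{j\le k}\|\xi_j\|$ under any profile. By \eqref{eq:bellman}, each $J_k$ is Borel and grows at most quadratically in $(e,\varepsilon)$, uniformly in $(\tau,\lambda)$. All expectations below are therefore finite.

\emph{Step 1: sum the Riccati equation.} Expanding \eqref{eq:riccati} gives, for all $x$ and $a$,
\[
\|x\|_{Q_k}^2+\|a\|_{R_k}^2+\|A_kx+B_ka\|_{S_{k+1}}^2=\|x\|_{S_k}^2+\|a+L_kx\|_{\Lambda_k}^2.
\]
The choice $a=-L_kx$ shows inductively that $S_k\succeq0$ and $\Lambda_k\succ0$. Now substitute $(x_k,a_k)$, which is independent of $w_k$, take expectations, and sum:
\begin{equation}\label{eq:step1}
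(N+1)\Upsilon(\pi,\mu)=\E\|x_0\|_{S_0}^2+\sum_{k=0}^N\tr(S_{k+1}W_k)+\sum_{k=0}^N\E\|a_k+L_kx_k\|_{\Lambda_k}^2.
\end{equation}

\emph{Step 2: expand the square.} Write $a_k+L_kx_k=d_k+L_k\tilde{e}_k+L_k\check{e}_k$ with $d_k=a_k+L_k\hat{x}_k$. By Lemma~\ref{lem:kalman}, $\check{e}_k$ is centered and independent of $(d_k,\tilde{e}_k)$. The vector $d_k$ is a function of $(\mathcal{I}^d_k,\hat{x}_k)$ and a fresh seed, so \eqref{eq:sigma} lets us replace $\tilde{e}_k$ by $\sigma_k$ in the remaining cross term. Hence
\begin{align}
\E\|a_k+L_kx_k\|_{\Lambda_k}^2
&=\tr(\Gamma_kP_k)+\E\big[\|\tilde{e}_k\|_{\Gamma_k}^2+\|d_k\|_{\Lambda_k}^2+2d_k^T\Lambda_kL_k\sigma_k\big]\nonumber\\
&=\tr(\Gamma_kP_k)+\E\big[\|\tilde{e}_k\|_{\Gamma_k}^2+\|d_k+L_k\sigma_k\|_{\Lambda_k}^2-\|\sigma_k\|_{\Gamma_k}^2\big].\label{eq:step2}
\end{align}

\emph{Step 3: sum the Bellman equation.} Let $k<N$ and condition on $\mathcal{F}_k$. By Lemma~\ref{lem:kalman}, this fixes $\chi_k$ and $u_k$, and leaves $\eta_k$, $\xi_{k+1}$, and $\lambda_{k+1}$ independent, with $\eta_k$ uniform and the other two distributed as in \eqref{eq:bellman}. Lemma~\ref{lem:state} then gives
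\[
\E\big[\|\tilde{e}_{k+1}\|_{\Gamma_{k+1}}^2+J_{k+1}(\chi_{k+1})\mid\mathcal{F}_k\big]=H_k(\chi_k,u_k)=J_k(\chi_k)+|\Omega_k|\mathds{1}_{u_k\ne u_k^\star}.
\]
The second equality is trivial when only $\tx$ is allowed. Otherwise it holds because \eqref{eq:omega} is exactly $H_k(\chi_k,\rtx)-H_k(\chi_k,\tx)$. Take expectations and sum, using $J_N=0$ and $\Omega_N=0$:
\begin{equation}\label{eq:step3}
\sum_{k=0}^N\E\|\tilde{e}_k\|_{\Gamma_k}^2=\E\big[\|\xi_0\|_{\Gamma_0}^2+J_0(\chi_0)\big]+\sum_{k=0}^N\E\big[|\Omega_k|\mathds{1}_{u_k\ne u_k^\star}\big].
\end{equation}

By \eqref{eq:step1}--\eqref{eq:step3}, $\Upsilon(\pi,\mu)$ equals the right side of \eqref{eq:identity} plus a constant that does not depend on the profile. Under $(\pi^\star,\mu^\star)$, the inputs $a_k=-L_k(\check{x}_k-\tilde{e}_k)$ are square integrable by induction, so the loss is finite. For this profile every summand in \eqref{eq:identity} vanishes, because $\|L_k\sigma_k\|_{\Lambda_k}^2=\|\sigma_k\|_{\Gamma_k}^2$. The constant is therefore $\Upsilon(\pi^\star,\mu^\star)$, which proves Theorem~\ref{thm:identity}.

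Dropping the two nonnegative terms in \eqref{eq:identity} gives \eqref{eq:optimal}, which is trivial for profiles of infinite loss. Finally, $\E[\check{e}_k\mid\mathcal{F}_k]=0$ gives $\E[x_k\mid\mathcal{I}^e_k]=\check{x}_k$. When $c_k=\check{x}_k$, the vector $\hat{x}_k$ is a function of $\mathcal{I}^d_k$, so conditioning $x_k=\hat{x}_k+\tilde{e}_k+\check{e}_k$ on $\mathcal{I}^d_k$ gives $\E[x_k\mid\mathcal{I}^d_k]=\hat{x}_k+\sigma_k$. With Lemma~\ref{lem:state}, this proves Theorems~\ref{thm:encoder} and~\ref{thm:decoder}.
\end{IEEEproof}

\end{document}
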